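\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Optimal Threshold Structure for a
Finite-Battery Source with Poisson Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source stores unit energy arrivals from a Poisson process in a finite
battery, and spends one unit on each instantaneous status update.
Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu showed that the time-average
expected Age of Information is minimized by a monotone threshold policy
whose full-battery threshold equals the minimum average age. We give a
short, self-contained proof for every battery size. The thresholds come
from an order-preserving recursion with one parameter, which is fixed by
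the intermediate value theorem. A single identity then compares them with
all online policies. The same identity shows that the optimal thresholds
are unique.
\end{abstract}

\begin{IEEEkeywords}
Age of Information; energy harvesting; finite battery; threshold policy;
potential function
\end{IEEEkeywords}

\section{Introduction}
The Age of Information (AoI) \cite{Kaul2011,Kaul2012} records how out of
date a receiver is. If the freshest update held by the receiver at time $t$
was generated at time $u(t)$, the age is
\begin{equation}
\Delta(t)=t-u(t).
\end{equation}
A source that lives on harvested energy has to weigh a lower age now
against the risk of an empty battery later.

This tradeoff was first studied in \cite{ITA2015,Yates2015}. For Poisson
energy arrivals and a battery of one unit, the optimal threshold rule was
found in \cite{ISIT2017,Wu2018}. Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu
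\cite{BSUM} treated every battery size. Their main theorem says that a
threshold policy is optimal, that its thresholds do not increase with the
battery level, and that the smallest threshold equals the minimum average
age.

The proof in \cite{BSUM} has three stages. Thresholds come from a Snell
envelope and a limit in the time horizon. Monotonicity comes from convexity
of a cost-to-go function in the battery level. The smallest threshold is
identified by differentiating the stationary cost of an embedded Markov
chain. The journal version \cite{BSUM2019} uses a vanishing discount
argument in the first stage. It also covers nonlinear age penalties, which
are not considered here.

Arafa, Yang, Ulukus and Poor obtained the same structure independently,
first for a battery of two units \cite{ArafaITA} and then in general
\cite{ArafaIT}. They consider policies whose inter-update times have
bounded second moments, reduce these to renewal policies, and apply a
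Lagrangian method to the resulting fractional program. Their work is the
closest to ours: the idea of expressing all thresholds through the optimal
age, which then solves one scalar equation, is theirs.

We reverse the order of these arguments, by writing down a candidate first
and checking it afterwards. Verification by a potential function is a
classical method of impulse control \cite{BL,Davis}, and an impulse control
formulation of a different AoI problem appears in \cite{Li2026}. Solving an
optimality equation level by level from a trial average cost is also
familiar in queueing control \cite{WS,GH}. The contributions of this paper
are the following:
\begin{itemize}
\item An explicit potential is built by a recursion that preserves order,
so that the thresholds are monotone by a direct induction.
\item All three parts of the theorem of \cite{BSUM} are read off from one
identity, valid for every online policy with no moment condition. No
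optimal stopping theory, discounting, convexity, renewal reduction or
stationary distribution is used.
\item The optimal threshold policy is shown to be unique.
\end{itemize}

\section{System Model}
We use the model of \cite{BSUM}. Energy units arrive according to a Poisson
process $N_H$ of rate $\mu_H>0$. The battery holds at most $B\geq1$ units,
and a unit that finds it full is discarded. Each update costs one unit and
resets the age to zero at once. Initially the age is zero and the battery
level is some $e_0\in\{0,\dots,B\}$.

A policy $\pi$ is a sequence of update instants
$0=Z_0\leq Z_1\leq Z_2\leq\cdots\leq\infty$, where $Z_0$ only marks the
start. Write $X_k=Z_k-Z_{k-1}$, and let $N_U(t)$ count the $k\geq1$ with
$Z_k\leq t$. The age $\Delta(t)=t-Z_{N_U(t)}$ and the battery level $E(t)$
are taken right-continuous. When events coincide, the arrival is processed
first and the updates follow in order. Let $L_k$ be the battery level that
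update $k$ finds.

The information available at time $t$ is $\mathcal F_t$. Here
$(\mathcal F_t)$ is any filtration to which $N_H$ is adapted and for which
the increments of $N_H$ after $t$ are independent of
$\mathcal F_t$.\footnote{Up to null sets, this includes the history of
arrivals and updates used in \cite{BSUM}. It also admits randomized
policies.}

\begin{definition}
A policy is \emph{online} if each $Z_k$ is a stopping time of
$(\mathcal F_t)$ and $L_k\geq1$ for every update that is sent.
\end{definition}

With $\Pi$ the set of online policies, the problem is
\begin{equation}\label{problem}
\min_{\pi\in\Pi}\bar\Delta_\pi,\qquad
\bar\Delta_\pi=\limsup_{T\to\infty}\frac1T\,
\EE\int_0^T\Delta(t)\,dt.
\end{equation}

\section{MAIN RESULTS}
\begin{definition}
Given $\sigma_1,\dots,\sigma_B\in[0,\infty)$, the \emph{threshold policy}
$(\sigma_1,\dots,\sigma_B)$ sends an update as soon as the battery is at a
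level $\ell\geq1$ and the age is at least $\sigma_\ell$. It is
\emph{monotone} if $\sigma_B\leq\cdots\leq\sigma_1$.
\end{definition}

Threshold policies are online. The next statement is the main theorem of
\cite{BSUM}. It is Theorem~3 there, and it contains Theorems~1 and~2 of
that paper.

\begin{theorem}\label{main}
For every integer $B\geq1$ and every $\mu_H>0$, there is a monotone
threshold policy $\pi^*=(\tau_1^*,\dots,\tau_B^*)$ with
\begin{equation}
\tau_B^*=\bar\Delta_{\pi^*}=\min_{\pi\in\Pi}\bar\Delta_\pi .
\end{equation}
\end{theorem}

The equality in fact holds for \emph{every} optimal threshold policy,
because there is only one.

\begin{theorem}\label{unique}
No threshold policy other than $\pi^*$ solves \eqref{problem}.
\end{theorem}

Changing the unit of time scales ages and thresholds alike, so we take
$\mu_H=1$ from now on. Put $r_\tau(a)=(\tau-a)^+$. For a bounded continuous
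function $f$ on $[0,\infty)$, let
\begin{equation}\label{S}
Sf(a)=\int_0^\infty\! f(a+y)e^{-y}dy=e^a\!\int_a^\infty\! f(s)e^{-s}ds .
\end{equation}
The operator $S$ averages over the wait for the next arrival. It is linear,
preserves order, does not increase the supremum norm, and satisfies
$(Sf)'=Sf-f$.

Given a trial value $\lambda\geq0$, start at the full battery with
\begin{equation}\label{top}
\tau_B=\lambda,\qquad g_B(a)=\tfrac12\,r_\lambda(a)^2 .
\end{equation}
For $\ell=B-1,\dots,1$, define in turn
\begin{align}
m_\ell&=\lambda+Sg_{\ell+1}(0),\label{m}\\
\tau_\ell&=-\log(1-m_\ell),\label{tau}\\
g_\ell&=S(r_{\tau_\ell}+g_{\ell+1}),\label{g}
\end{align}
stopping if some $m_\ell\geq1$. If level $1$ is completed, define $m_0$ by
\eqref{m} as well. An empty battery cannot send, so its threshold should be
infinite. In view of \eqref{tau}, this asks for $m_0=1$, and that condition
selects $\lambda$.

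\begin{lemma}\label{construct}
There is a $\lambda>0$ for which the recursion completes level $1$ and
$m_0=1$. For this $\lambda$,
\[
\lambda=\tau_B\leq\cdots\leq\tau_1<\infty .
\]
For $1\leq\ell\leq B$, the function $g_\ell$ is positive on $[0,\tau_\ell)$
and zero on $[\tau_\ell,\infty)$.
\end{lemma}

Fix this $\lambda$ and set $\tau_0=\infty$. For any policy, define the
penalty
\begin{equation}\label{penalty}
P(T)=\int_0^T\!\big(\Delta(t)-\tau_{E(t)}\big)^+dt
+\sum_{k=1}^{N_U(T)}g_{L_k}(X_k).
\end{equation}
The integral charges the policy for waiting beyond a threshold. The sum
charges it for sending before one.

\begin{lemma}\label{identity}
There is a constant $C$, depending only on $B$, such that for every online
policy and every $T>0$,
\begin{equation}\label{id}
\EE\int_0^T\!\Delta(t)\,dt=\lambda T+\EE[P(T)]+R(T)
\end{equation}
with $|R(T)|\leq C$.
\end{lemma}

The penalty is never negative, and the policy $(\tau_1,\dots,\tau_B)$ pays
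none. This is why Theorem~\ref{main} holds. All proofs are in the Appendix.

\section{NUMERICAL RESULTS}
Every quantity in \eqref{top}--\eqref{g} is non-decreasing in $\lambda$. A
trial value is therefore below the optimal age exactly when
$m_{B-1},\dots,m_0$ are all less than $1$, so the optimal age can be found
by bisection. The first step of the recursion gives
\[
1-m_{B-1}=e^{-\lambda}-\lambda^2/2 .
\]
For $B=1$ we recover the known equation $e^{-\lambda}=\lambda^2/2$
\cite{ISIT2017,Wu2018}. For $B=2$, the resulting expressions for $\tau_1$
and $1-m_0$ are (19) and (23) of \cite{ArafaITA}.

Table~\ref{tab} lists rounded values, which play no role in the proofs. The
minimum ages agree with those in \cite{BSUM} to two decimals. Some of the
other thresholds differ from the numerical estimates reported there.

\begin{table}[ht]
\centering
\caption{Output of the recursion for $\mu_H=1$}
\label{tab}
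\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $\tau_1$ & $\tau_2$ & $\tau_3$ & $\tau_4$ & $\bar\Delta_{\pi^*}$\\ \hline
$B=1$ & 0.90 & -- & -- & -- & 0.90\\ \hline
$B=2$ & 1.48 & 0.72 & -- & -- & 0.72\\ \hline
$B=3$ & 1.58 & 1.14 & 0.64 & -- & 0.64\\ \hline
$B=4$ & 1.64 & 1.24 & 1.00 & 0.60 & 0.60\\ \hline
\end{tabular}
\end{table}

\section{CONCLUSION}
For Poisson energy arrivals, instantaneous updates and a finite battery,
the age-optimal policy can be built downward from the full battery and then
checked directly. The thresholds are monotone because each step of the
construction preserves order. The full-battery threshold equals the minimum
average age because the number $\lambda$ that starts the construction is
also the growth rate in \eqref{id}.

\appendix
\subsection{The Proof of Lemma \ref{construct}}
Set $g_{B+1}=g_B$. Then \eqref{g} holds for $\ell=B$ too, since
$r_\lambda=-g_B'$ and integration by parts gives $S(g_B-g_B')=g_B$. All of
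$g_1,\dots,g_{B+1}$ are non-negative. Hence, whenever $g_\ell$ is defined,
\begin{equation}\label{lower}
g_\ell(a)\geq Sr_{\tau_\ell}(a)\geq\tau_\ell-a-1,\qquad 1\leq\ell\leq B .
\end{equation}

\emph{Existence.} We claim that for each $\ell=B,\dots,1$ there is a
$c_\ell\in(0,\infty]$ with the following properties. For
$\lambda\in[0,c_\ell)$, both $\tau_\ell$ and $g_\ell$ are defined and depend
continuously on $\lambda$, the latter in the supremum norm. Both vanish at
$\lambda=0$, and $\tau_\ell\to\infty$ as $\lambda\uparrow c_\ell$.

For $\ell=B$, take $c_B=\infty$. Suppose the claim holds at level $\ell$.
Then $m_{\ell-1}$ is continuous on $[0,c_\ell)$ and vanishes at $0$. By
\eqref{lower}, $m_{\ell-1}\geq\tau_\ell-2$, which tends to infinity as
$\lambda\uparrow c_\ell$. So there is a first point
$c_{\ell-1}\in(0,c_\ell)$ at which $m_{\ell-1}=1$. If $\ell\geq2$, then
\eqref{tau} and \eqref{g} give the claim at level $\ell-1$. If $\ell=1$,
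then $\lambda=c_0$ is the required value.

\emph{Monotonicity.} We show that
\begin{equation}\label{order}
\tau_\ell\geq\tau_{\ell+1}\quad\text{and}\quad g_{\ell+1}\geq g_{\ell+2}
\end{equation}
for $\ell=B-1,\dots,1$. This holds at $\ell=B-1$, because
$\tau_{B-1}\geq m_{B-1}\geq\lambda$ and $g_B=g_{B+1}$. If it holds at some
$\ell\geq2$, then \eqref{g} gives $g_\ell\geq g_{\ell+1}$. Therefore
$m_{\ell-1}\geq m_\ell$ and $\tau_{\ell-1}\geq\tau_\ell$, which is
\eqref{order} at $\ell-1$.

\emph{Zeros.} For $a<\tau_\ell$ we have
$g_\ell(a)\geq Sr_{\tau_\ell}(a)>0$. The function $g_B$ vanishes on
$[\tau_B,\infty)$. If $g_{\ell+1}$ vanishes on $[\tau_{\ell+1},\infty)$,
then $r_{\tau_\ell}+g_{\ell+1}$ vanishes on $[\tau_\ell,\infty)$ by
\eqref{order}, and so does $g_\ell$. \hfill$\square$

\subsection{The Proof of Lemma \ref{identity}}
Put $g_0(a)=Sg_1(a)-a$. For age $a\geq0$ and level $0\leq\ell\leq B$,
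define the potential
\[
\Phi(a,\ell)=g_\ell(a)+\sum_{j=0}^{\ell-1}g_j(0).
\]
It is continuously differentiable in $a$, and it changes in three ways.
Between events, it moves at rate $g_\ell'(a)$. An update leads to the state
$(0,\ell-1)$, so it lowers $\Phi$ by $g_\ell(a)$. An arrival changes $\Phi$
by
\[
J_\ell(a)=
\begin{cases}
g_{\ell+1}(a)-g_\ell(a)+g_\ell(0), & \ell<B,\\
0, & \ell=B.
\end{cases}
\]

\emph{Drift.} At every level,
\begin{equation}\label{drift}
g_\ell'(a)+J_\ell(a)=\min\{a,\tau_\ell\}-\lambda .
\end{equation}
We check this using $(Sf)'=Sf-f$ and $\tau-r_\tau(a)=\min\{a,\tau\}$.
\begin{itemize}
\item For $\ell=B$, the left side is $-r_\lambda(a)$, and $\tau_B=\lambda$.
\item For $0<\ell<B$, we have $g_\ell'=g_\ell-r_{\tau_\ell}-g_{\ell+1}$, so
the left side is $g_\ell(0)-r_{\tau_\ell}(a)$. Since
$Sr_\tau(0)=\tau-(1-e^{-\tau})$, equations \eqref{m}--\eqref{g} give
\[
g_\ell(0)=(\tau_\ell-m_\ell)+(m_\ell-\lambda)=\tau_\ell-\lambda .
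\]
\item For $\ell=0$, we have $g_0'(a)=g_0(a)+a-g_1(a)-1$, so the left side
is $a-1+g_0(0)$. Here $g_0(0)=m_0-\lambda=1-\lambda$.
\end{itemize}

\emph{Summing the changes.} Fix an online policy. Only finitely many events
occur in $[0,T]$, since $N_U(T)\leq B+N_H(T)$. With
$H(t)=J_{E(t-)}(\Delta(t-))$ and $H(0)=0$, adding up the changes of $\Phi$
gives
\begin{multline}\label{path}
\Phi(\Delta(T),E(T))-\Phi(0,e_0)=\int_0^T g_{E(t)}'(\Delta(t))\,dt\\
+\int_{(0,T]}H(t)\,dN_H(t)-\sum_{k=1}^{N_U(T)}g_{L_k}(X_k).
\end{multline}
The process $H$ is adapted and left-continuous. It is bounded on $[0,T]$
because $\Delta(t)\leq T$. For any such process,
\[
\EE\int_{(0,T]}H(t)\,dN_H(t)=\EE\int_0^T H(t)\,dt .
\]
This is the usual compensation formula \cite{Bremaud}. To prove it, replace
$H$ by $H(t_i)$ on each cell $(t_i,t_{i+1}]$ of a grid. Equality then holds
by independence of increments, and dominated convergence applies as the
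mesh tends to zero.

Let $R(T)$ be the expectation of the left side of \eqref{path}. Taking
expectations and using \eqref{drift}, we get
\begin{multline*}
\EE\int_0^T\min\{\Delta(t),\tau_{E(t)}\}\,dt\\
=\lambda T+\EE\sum_{k=1}^{N_U(T)}g_{L_k}(X_k)+R(T).
\end{multline*}
Adding $\EE\int_0^T(\Delta(t)-\tau_{E(t)})^+dt$ to both sides gives
\eqref{id}.

\emph{The remainder.} The function $\Phi(a,\ell)+a\mathbf 1_{\{\ell=0\}}$
is bounded in absolute value by some $K$ that depends only on $B$. If
$E(T)=0$ and $\Delta(T)>x$, then $x<T$ and no energy arrived in $(T-x,T]$.
This event thus has probability at most $e^{-x}$. Hence
$\EE[\Delta(T)\mathbf 1_{\{E(T)=0\}}]\leq1$, and $|R(T)|\leq2K+1$.
\hfill$\square$

\subsection{The Proof of Theorem \ref{main}}
Since $P(T)\geq0$, Lemma~\ref{identity} gives $\bar\Delta_\pi\geq\lambda$
for all $\pi\in\Pi$. Let $\pi^*=(\tau_1,\dots,\tau_B)$, which is monotone by
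Lemma~\ref{construct}. Under $\pi^*$, we have $\Delta(t)\leq\tau_{E(t)}$ at
all times and $X_k\geq\tau_{L_k}$ at all updates. So $P(T)=0$ by
Lemma~\ref{construct}, and $\bar\Delta_{\pi^*}=\lambda=\tau_B$.
\hfill$\square$

\subsection{The Proof of Theorem \ref{unique}}
Let $\pi=(\sigma_1,\dots,\sigma_B)\neq\pi^*$. Let $\ell$ be the lowest level
with $\sigma_\ell\neq\tau_\ell$, and take $M>\max_j\sigma_j$. Cut time into
windows of equal length $W$, each made of three consecutive parts of
lengths $(B+1)M$, $\lambda/2$ and $M$. With a fixed probability $p>0$, the
parts of a given window contain exactly $0$, $\ell+1$ and $0$ arrivals.

In such a window, the battery empties within time $BM$. The first part
therefore ends at level $0$ with age at least $M$. The first arrival is
then spent at once, which resets the age. The other $\ell$ arrivals raise
the level to $\ell$ by age $\lambda/2$. No update intervenes, because
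$\sigma_j=\tau_j\geq\lambda$ for $1\leq j<\ell$. So the next update is sent
from level $\ell$, inside the window, at an age between $\sigma_\ell$ and
$b=\max\{\sigma_\ell,\lambda/2\}$.

If $\sigma_\ell>\tau_\ell$, the integral in \eqref{penalty} gains at least
$(\sigma_\ell-\tau_\ell)^2/2$. If $\sigma_\ell<\tau_\ell$, then
$b<\tau_\ell$, and the sum gains at least $\min_{[0,b]}g_\ell>0$. In either
case the window adds at least a fixed $\delta>0$ to the penalty. Hence
$\EE[P(T)]\geq p\delta\lfloor T/W\rfloor$, and Lemma~\ref{identity} gives
$\bar\Delta_\pi\geq\lambda+p\delta/W>\lambda$. \hfill$\square$

\smallskip
\emph{Remark.} A monotone policy with an infinite threshold is not optimal
either. It has $\sigma_1=\infty$, so its battery is never empty after the
first arrival. Any later arrival-free window of length $(B+1)(\tau_1+1)$
holds at most $B$ updates, and thus an update-free stretch of length
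$\tau_1+1$. That stretch adds at least $1/2$ to the penalty, so
$\EE[P(T)]$ again grows at least linearly in $T$.

\end{document}
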